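\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Hyp}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}

\title{The two-sample problem for Poisson processes with unbounded intensities: optimal oracle conditions and minimax rates in $\LL^r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether two independent Poisson processes have the same intensity, assuming only that the intensities are integrable. For every $1<r<\infty$, we construct wild bootstrap tests of level $\alpha$ which satisfy a non-asymptotic oracle type condition in the $\LL^r$-norm. Its variance term is matched, up to a constant, by a lower bound valid for every pooled intensity. This gives the minimax separation rate on $\R^d$ when the difference of the intensities lies in an anisotropic Nikol'skii-Besov ball and their sum lies in any class stable under rearrangement and averaging. One multiple test attains all these rates up to an iterated logarithm. We compute the rates for the balls of $\LL^1\cap\LL^q$, for every $1\le q\le\infty$ and every smoothness. Several new regimes appear, and in some of them the exponent involves the integer part of $r$. For $r=2$ and $1<q<2$, we show that adaptation has no cost at all.
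\end{abstract}

\section{Introduction}

Two independent Poisson processes $N^1$ and $N^{-1}$ are observed on a measurable space $\X$. Their intensities with respect to a non-atomic $\sigma$-finite measure $\nu$ are $nf$ and $ng$, and we want to test $(H_0)$ ``$f=g$'' against ``$f\ne g$''. The difference $u=f-g$ is the signal, and the pooled intensity $v=f+g$ is an unknown nuisance.

Fromont, Laurent and Reynaud-Bouret \cite{FLR} built level $\alpha$ tests by aggregating kernel $U$-statistics calibrated by a wild bootstrap. Their main result (Theorems 1, 3 and 4 of \cite{FLR}) is an oracle type condition. Consider weights $w_m$ and kernels $K_m$, and let $V_m$ be the product of the bandwidths of $K_m$. The probability of second kind error is at most $\beta$ once
\begin{equation}\label{old}
\|u\|_2^2\ge\inf_m\bigg\{\|u-K_m[u]\|_2^2+C(1+w_m)\frac{\sqrt{\|v\|_\infty\|v\|_1}}{n\sqrt{V_m}}\bigg\}+C\frac{\|v\|_\infty}{n}.
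\end{equation}
When $v$ is bounded and $u$ has smoothness $(\delta_1,\dots,\delta_d)$ on $\R^d$, this gives the rate $(\ln\ln n/n)^{2s/(4s+1)}$, where $1/s=\sum_i1/\delta_i$.

Related $\LL^2$ upper and lower bounds for i.i.d.\ samples were obtained in \cite{APS,KBW,LY,Schrab}, for densities which are bounded or are themselves smooth. Other norms have mostly been studied when the noise level is known. See \cite{Ing93,LS} for Gaussian white noise, \cite{CMS} for heteroscedastic Gaussian sequences, and \cite{CC1,CC2} for goodness-of-fit testing with $r\le2$. For two discrete samples and the $\ell_1$-norm, Chan et al.\ \cite{CDVV} determined how much an unknown nuisance increases the worst case rate. Following \cite{DK}, Lam-Weil, Carpentier and Sriperumbudur \cite{LCS} found the local $\ell_1$ rate up to logarithmic factors. Together with \cite{FLR}, these are the works closest to ours. To our knowledge, the two-sample rates in $\LL^r(\R^d)$ under a rough and possibly unbounded nuisance were not known.

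We improve (\ref{old}) in three ways. First, we prove an oracle type condition for every $1<r<\infty$, with no assumption on $v$ beyond integrability (Theorems \ref{single} and \ref{multi}). Second, we prove that its variance term is optimal for each $v$ separately, up to rearrangement and domination (Theorem \ref{lower}). Third, for $r=2$ and $v\in\LL^q$ with $1<q<2$, we prove an oracle type condition with no weights $w_m$ (Theorem \ref{free}).

These results determine minimax rates in the following sense. For a test $\Phi$ and a class $\cS$ of pairs $(f,g)$, let
$$\rho_r(\Phi,\cS,\beta)=\inf\big\{\rho>0:\ \P_{f,g}(\Phi=0)\le\beta\text{ for all }(f,g)\in\cS\text{ with }\|f-g\|_r>\rho\big\}.$$
The minimax separation rate $\rho_r^*(\cS)$ is the infimum of this quantity over level $\alpha$ tests. Corollary \ref{general} identifies it up to constants for a large family of nuisance classes, and Corollary \ref{explicit} computes it for the balls of $\LL^1\cap\LL^q$.

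Our tests use partitions instead of general kernels, which causes no loss in the rates. We do not optimize the dependence of the constants on $\beta$. Outside the setting of Theorem \ref{free}, we bound the cost of adaptation by $\sqrt{\ln\ln n}$ but do not determine it exactly.

Section \ref{secsingle} deals with single tests and with the lower bound, and Section \ref{secmulti} with multiple tests and their rates. All proofs are in Section \ref{proofs}.

Throughout, $r\in(1,\infty)$ is fixed. We write $\|\cdot\|_r$ for the norm of $\LL^r(\nu)$ and $|\cdot|_r$ for the corresponding sequence norm. The positive constants $c$ and $C$ may change between lines, and $\asymp$ means equality up to such constants. The only standing assumption is the following.

\begin{Hyp}
The functions $f$ and $g$ are nonnegative and $\nu$-integrable.
\end{Hyp}

\section{Single partition-based tests with wild bootstrapped critical values}\label{secsingle}

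\subsection{Test statistics and critical values}

Let $m$ be a finite or countable measurable partition of $\X$ whose cells all have the same measure $V_m\in(0,\infty)$. Let $\Pi_m$ be the operator which averages a function over each cell. For $I\in m$, set
$$Z_I=N^1(I)+N^{-1}(I),\quad S_I=N^1(I)-N^{-1}(I),\quad a_I=n\int_Iv\,d\nu,\quad\Delta_I=n\int_Iu\,d\nu .$$
We call $a=(a_I)$ the profile of $v$. The pairs $(Z_I,S_I)$ are independent, and $Z_I$ is Poisson with mean $a_I$. Given $Z_I$, the variable $S_I$ is a sum of $Z_I$ independent signs with mean $\eta_I=\Delta_I/a_I$, where $0/0=0$. Note that $\|\Pi_mu\|_r=|\Delta|_r/(nV_m^{1-1/r})$.

Define $b$ and $p$ by
$$b=r\vee2,\qquad p=\frac{4r}{4-r}\ \text{ if }r\le2,\qquad p=2r\ \text{ if }r\ge2 .$$
Our statistics are
$$T_1=\sum_{I:\,Z_I\ge p}Z_I^{p/4}\left|\frac{S_I}{\sqrt{Z_I}}\right|^b,\qquad T_j=\sum_{I:\,Z_I=j}\frac{S_I^2}{j^2}\quad(j\ge2).$$
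Weights depending on observed counts were already used in \cite{CDVV,LCS}.

We calibrate as in \cite{FLR}. Mark each point of the pooled process $N$ by $1$ or $-1$ according to its origin. Under $(H_0)$ and given $N$, the marks are i.i.d.\ Rademacher variables \cite[Proposition 1]{FLR}. A superscript $\varepsilon$ indicates that the marks have been replaced by fresh Rademacher variables. Let $\mathsf q_j$ be the $(1-2^{-j}\alpha)$ quantile of $T_j^\varepsilon$ given $N$, and set
$$\Phi_{m,\alpha}=\1\{T_j>\mathsf q_j\text{ for some }j\ge1\}.$$
Only the indices $j\le 1\vee\max_IZ_I$ need to be examined.

\subsection{Control of the first and second kind errors}

Let $\sigma_I=a_I\wedge\sqrt{a_I}$. Let $\Lambda_j=\sum_Ie^{-a_I}a_I^j/j!$ be the expected number of cells containing exactly $j$ points. We call a sequence $t=(t_I)$ \emph{admissible} if
\begin{equation}\label{adm}
0\le t_I\le a_I\wedge1\ \text{ for all }I,\qquad\sum_It_I^j\le j!\sqrt{\Lambda_j}\ \text{ for all integers }j\ge2 .
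\end{equation}
Set $G=|\sigma|_p$ and $P=\sup\{|t|_r:t\text{ admissible}\}$. The variance term is
$$\cE_m(v)=\frac{G+P}{nV_m^{1-1/r}}.$$
To follow the dependence on the level, let $\cF_m(v)=|\sigma|_\infty/(nV_m^{1-1/r})\le\cE_m(v)$ and, for $x\ge1$,
$$\cE_m(v,x)=x^{1/4}\cE_m(v)+x^{1/2}\cF_m(v)^{1/6}\cE_m(v)^{5/6}\ \le\ 2\sqrt x\,\cE_m(v).$$

\begin{Th}\label{single}
Let $\alpha,\beta\in(0,1)$ and $x=\ln(e/\alpha)$. The test $\Phi_{m,\alpha}$ is of level $\alpha$. There is a constant $C(r,\beta)$ such that $\P_{f,g}(\Phi_{m,\alpha}=0)\le\beta$ whenever
$$\|\Pi_m(f-g)\|_r>C(r,\beta)\,\cE_m(f+g,x).$$
\end{Th}

\emph{Comments.}

1. The term $G$ is the detection radius of a Gaussian sequence with standard deviations $\sigma_I$, and the exponent $p$ is known from \cite{CC1,CMS}. The term $P$ accounts for cells with few points. There, a signal $t$ shows itself through groups of $j$ points with equal marks. Condition (\ref{adm}) says that, for every $j$, the excess of such groups is lost in fluctuations of order $\sqrt{\Lambda_j}$.

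2. For $r=2$ we have $G^2\le|a|_2$ and $P^2\le2\sqrt{\Lambda_2}\le\sqrt2|a|_2$, so that
\begin{equation}\label{rtwo}
\cE_m(v)^2\le\frac{5\|\Pi_mv\|_2}{n\sqrt{V_m}}\le\frac{5\sqrt{\|v\|_\infty\|v\|_1}}{n\sqrt{V_m}} .
\end{equation}
Up to constants, the first inequality recovers Theorem 1 of \cite{FLR} for the projection kernel of $m$, with the term $\|v\|_\infty/n$ deleted.

\subsection{Optimality of the variance term}

\begin{Th}\label{lower}
Let $\alpha+\beta<1$. There is a constant $c=c(r,\alpha,\beta)>0$ with the following property. Let $v\ge0$ be integrable and let $m$ be a partition as above. For $I\in m$, let $\psi_I$ be a probability density supported by $I$ and bounded by $2/V_m$. Let $\mathcal D$ be the set of pairs $(f,g)$ of finite nonnegative combinations of the $\psi_I$ such that
$$\nu(f+g>\tau)\le\nu(\Pi_mv>\tau)\quad\text{for all }\tau>0 .$$
Let $\Phi$ be a test with $\P_{f,f}(\Phi=1)\le\alpha$ for all $(f,f)\in\mathcal D$, and let $0<\rho\le c\,\cE_m(v)$. Then some $(f,g)\in\mathcal D$ satisfies
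$$\rho\le\|f-g\|_r\le\rho/c\qquad\text{and}\qquad\P_{f,g}(\Phi=0)>\beta .$$
\end{Th}

\emph{Comment.} The constant does not depend on $n$, $m$ or $v$. So there is no $v$ for which the variance term can be lowered, if the guarantee is to remain valid when the pooled intensity is rearranged or decreased. Localizing up to rearrangement follows \cite{LCS}, where one of the two distributions is constrained instead of their sum.

\section{Multiple testing procedures}\label{secmulti}

\subsection{Oracle type conditions in $\LL^r$}

Let $\mathcal M$ be a countable collection of partitions as above, with weights $w_m\ge0$ such that $\sum_me^{-w_m}\le1$. Set
$$\Phi_\alpha=\max_{m\in\mathcal M}\Phi_{m,\alpha e^{-w_m}},\qquad x_m=\ln(e/\alpha)+w_m .$$

\begin{Th}\label{multi}
The test $\Phi_\alpha$ is of level $\alpha$, and $\P_{f,g}(\Phi_\alpha=0)\le\beta$ if $\|\Pi_mu\|_r>C(r,\beta)\cE_m(v,x_m)$ for some $m\in\mathcal M$. This holds in particular if
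\begin{equation}\label{oracle}
\|f-g\|_r>\inf_{m\in\mathcal M}\Big\{\|(f-g)-\Pi_m(f-g)\|_r+C(r,\beta)\,\cE_m(f+g,x_m)\Big\}.
\end{equation}
\end{Th}

\emph{Comment.} Any multiple test of \cite{FLR} can be added to the maximum after halving $\alpha$. The resulting test satisfies both (\ref{old}) and (\ref{oracle}).

\smallskip

From now on $\X=\R^d$ and $\nu$ is the Lebesgue measure. We identify $m\in\mathbb Z^d$ with the grid of boxes with sides $2^{-m_1},\dots,2^{-m_d}$. The test $\Phi_\alpha$ is built from $\mathcal M=\mathbb Z^d$ and $w_m=\sum_i\ln(3(1+|m_i|)^2)$.

\subsection{Uniform separation rates for general classes of pooled intensities}

Let $\delta\in(0,\infty)^d$, $1/s=\sum_i1/\delta_i$ and $k_0=\lfloor\max_i\delta_i\rfloor+1$. Write $\nabla_{i,y}u=u(\cdot+ye_i)-u$, where $(e_i)$ is the canonical basis. The Nikol'skii-Besov ball is
$$\mathcal N_r^\delta(R)=\big\{u\in\LL^r(\R^d):\ \|\nabla_{i,y}^{k_0}u\|_r\le R|y|^{\delta_i}\text{ for all }y\in\R,\ 1\le i\le d\big\}.$$
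For $r=2$, it contains the Sobolev and Nikol'skii-Besov balls of \cite{FLR}, up to a constant factor in $R$.

We call a set $\cV$ of nonnegative integrable functions \emph{solid} if it contains every $v'\ge0$ such that, for some $v\in\cV$,
$$\int(v'-\tau)_+\,d\nu\le\int(v-\tau)_+\,d\nu\quad\text{for all }\tau\ge0 .$$
Examples are the nonnegative functions in the intersection of a ball of $\LL^1$ with a ball of $\LL^q$ or of an Orlicz space. By Jensen's inequality, a solid set is stable under each $\Pi_m$. It is also stable under rearrangement. Hence $\sup_{v\in\cV}\cE_m(v)$ depends on $m$ only through $V=V_m$, and we denote it by $\cE(V)$. Let
$$\cS=\{(f,g):\ f-g\in\mathcal N_r^\delta(R),\ f+g\in\cV\},\qquad\rho_n=\sup_{V>0}\ \min\{RV^s,\cE(V)\}.$$

\begin{Cor}\label{general}
Let $\alpha+\beta<1$, let $\cV$ be solid, and assume $0<\rho_n<\infty$. Then
$$c\rho_n\le\rho_r^*(\cS)\le C\rho_n,\qquad\rho_r(\Phi_\alpha,\cS,\beta)\le C\rho_n\sqrt{\ln\big(e+|\ln(R/\rho_n)|\big)},$$
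where $c$ and $C$ depend only on $r,\delta,\alpha,\beta$.
\end{Cor}

\subsection{Uniform separation rates for the balls of $\LL^1\cap\LL^q$}

Let $1\le q\le\infty$ and $M>0$. Let $\cS_q$ be the class $\cS$ obtained from $\cV=\{v\ge0:\|v\|_1\vee\|v\|_q\le M\}$. Set
$$\kappa_0=2+\frac{1+1/q-2/r}{s},\qquad[\gamma,l]=\frac{\gamma+(l-1)/s}{l},\qquad r'=\frac r{r-1},\qquad\gamma_i=\frac{2r(q-i)}{q-r},$$
with $\gamma_i=2r$ if $q=\infty$ and $\gamma_i=+\infty$ if $q=r$. Let $j=\lfloor r\rfloor$. When $r>2$, we call $(r,q)$ \emph{exceptional} if both $r$ and $q$ lie in the open interval $(j,j+1)$. In that case we set $\ell=j+(r-j)(q-j)$.

\begin{Cor}\label{explicit}
Let $\alpha+\beta<1$. As $n\to\infty$,
$$\rho_r^*(\cS_q)\asymp n^{-1/\kappa},\qquad\rho_r(\Phi_\alpha,\cS_q,\beta)\le Cn^{-1/\kappa}\sqrt{\ln\ln n},$$
where $\kappa$ is given as follows.

$(i)$ If $r\le2$, then
$$\kappa=\max\big\{\kappa_0,\ [4,2],\ \min\big([2r',3],\,[2r',4-(q\wedge2)]\big)\big\}.$$

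$(ii)$ If $r>2$ and $(r,q)$ is not exceptional, then
$$\kappa=\kappa_0\ \text{ if }q\le r,\qquad\kappa=\min\big\{[2r,r],\,[\gamma_2,2]\big\}\ \text{ if }q>r.$$

$(iii)$ If $r>2$ and $(r,q)$ is exceptional, then
$$\kappa=\begin{cases}\max\big\{\kappa_0,\ \min\big([2r,2r-\ell],\,[\gamma_{j+1},2j+2-q]\big)\big\}&\text{if }q\le r,\\[2pt]
\min\big\{\max\big([2r,r],\,[2r,2r-\ell]\big),\ [\gamma_2,2],\ [\gamma_j,j]\big\}&\text{if }q>r.\end{cases}$$
\end{Cor}

\emph{Comments.}

1. For $r=2$, the rate is $n^{-2s/(4s+1)}$ if $q\ge2$, and $n^{-s/(2s+1/q)}$ if $q<2$. So the exponent of \cite{FLR} persists exactly down to square integrable intensities. For $q=1$ it becomes the usual estimation exponent $s/(2s+1)$.

2. For bounded intensities, which is the setting of \cite{FLR},
$$\kappa=\max\Big\{2+\frac1{2s},\ \min\Big(\frac{2r'}3+\frac2{3s},\ r'+\frac1{2s}\Big)\Big\}\quad\text{if }r\le2,$$
and $\kappa=\min\{2+(1-1/r)/s,\ r+1/(2s)\}$ if $r>2$. In both formulas the first entry is the Gaussian white noise exponent \cite{Ing93,LS}. It is never the true exponent when $r\le3/2$, however smooth $u$ is.

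3. If $q=r\ge2$ is an integer, then $\kappa=2+(1-1/r)/s$ for every $s$. This fails between integers. For $q=r=5/2$, we find $\kappa=\max\{2+3/(5s),\,(20+7/s)/11\}$, and the second entry dominates when $s<1/5$. The reason is that (\ref{adm}) constrains only the integer moments of the signal. A distinction between integer and non-integer indices also occurs in the estimation of norms of a density \cite{GL}.

4. The factor $\sqrt{\ln\ln n}$ can be reduced when $\cF_m$ is small. For $r=2$ and $q>2$, (\ref{rtwo}) gives $\cE_m(v)^2\le C/(nV_m^{1/2})$, while $\cF_m(v)^2\le C/(nV_m^{1/q})$. Choose $m$ with $2^{-m_i\delta_i}\asymp(\sqrt{\ln\ln n}/n)^{2s/(4s+1)}$ for all $i$. Theorem \ref{multi} and Lemma \ref{approx} below then show that $\Phi_\alpha$ attains the rate $(\sqrt{\ln\ln n}/n)^{2s/(4s+1)}$. This is smaller than the bounds of \cite[Corollaries 2 and 3]{FLR}, and has the order found in \cite{Ing00} for testing uniformity.

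\subsection{An oracle type condition without weights}

Here $r=2$ and $m$ ranges over $\mathbb N^d$. The statistic of \cite{FLR} for the projection kernel of $m$, and its bootstrap variance, are
$$\hat T_m=V_m^{-1}\sum_{I\in m}(S_I^2-Z_I),\qquad\hat\varsigma_m^2=2V_m^{-2}\sum_{I\in m}Z_I(Z_I-1).$$
Let $\Sigma(\gamma)=\sum_mV_m^{2\gamma}\hat\varsigma_m^2$. The test $\Psi_\alpha$ rejects $(H_0)$ if there are an integer $k\ge1$, a number $\gamma\in[1/2,1]$ and $m\in\mathbb N^d$ such that
$$\Sigma(\gamma)\le k^2n^2\qquad\text{and}\qquad V_m^\gamma\,\hat T_m>2k^2n/\sqrt\alpha .$$
The pooled process thus decides how the level is shared among the partitions.

\begin{Th}\label{free}
The test $\Psi_\alpha$ is of level $\alpha$. For every $1<q<2$, we have $\P_{f,g}(\Psi_\alpha=0)\le\beta$ if, for some $m\in\mathbb N^d$,
\begin{equation}\label{noweight}
\|\Pi_m(f-g)\|_2^2>C(q,d,\alpha,\beta)\frac{(1+\|f+g\|_q)^2}{nV_m^{1/q}} .
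\end{equation}
Consequently $\rho_2(\Psi_\alpha,\cS_q,\beta)\le Cn^{-s/(2s+1/q)}$ for all $n\ge1$, with $C=C(q,\delta,R,M,\alpha,\beta)$.
\end{Th}

\emph{Comment.} The test does not depend on $q$, $\delta$, $R$ or $M$. By Corollary \ref{explicit}, it is therefore minimax adaptive over all these classes with no logarithmic loss.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{single} and Theorem \ref{multi}}

We use a known type of deviation bound (see \cite{KC}), whose short proof is included.

\begin{Lemma}\label{dev}
Let $b\ge2$. Let $(\xi_I)$ be finitely many independent centered variables with $\E|\xi_I|^l\le\omega_I^ll^{bl/2}$ for all integers $l\ge2$. Then, for $x\ge1$,
$$\P\Big(\sum_I\xi_I>C(b)\big(\sqrt x|\omega|_2+x^{b/2}|\omega|_\infty\big)\Big)\le e^{-x}.$$
\end{Lemma}

\begin{proof}
Assume $\omega\neq0$. Take an even $k\in[x,x+2]$ and set $1/\tau=\max\{|\omega|_2/\sqrt k,\ 2ek^{b/2-1}|\omega|_\infty\}$. For $2\le l\le k$, we have $l^{bl/2}/l!\le e^ll^{b-2}k^{(b/2-1)(l-2)}$. Expanding the power gives
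$$\frac{\tau^k}{k!}\E\Big(\sum_I\xi_I\Big)^k\le\prod_I\Big(1+\sum_{l=2}^k\frac{(\tau\omega_I)^ll^{bl/2}}{l!}\Big)\le\exp\Big(e^2\tau^2|\omega|_2^2\sum_{l\ge2}l^{b-2}2^{2-l}\Big)\le e^{Ck}.$$
The $k$th moment is thus at most $(Ck/\tau)^k$, and Markov's inequality concludes.
\end{proof}

Under $(H_0)$, $T_j$ and $T_j^\varepsilon$ have the same law given $N$. The level of $\Phi_{m,\alpha}$ is therefore at most $\sum_j2^{-j}\alpha=\alpha$.

Assume now that $\P_{f,g}(\Phi_{m,\alpha}=0)>\beta$. Then every event of probability at least $1-\beta$ contains an outcome at which $T_j\le\mathsf q_j$ for all $j$. Let $A=\max(2p,32/\beta)$. Call a cell light if $a_I\le A$ and heavy otherwise, and split $\Delta=\Delta^{\rm l}+\Delta^{\rm h}$ accordingly. It suffices to prove that
\begin{equation}\label{goal}
|\Delta^{\rm l}|_r\le Cx^{1/4}P,\qquad|\Delta^{\rm h}|_r\le C\big(x^{1/4}G+x^{1/2}|\sigma|_\infty^{1/6}G^{5/6}\big).
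\end{equation}

\emph{[Light cells]} Fix $j\ge2$ and let $D_j=\#\{I:Z_I=j\}$, so that $\E D_j=\Lambda_j$. Given $N$, $T_j^\varepsilon$ is a sum of $D_j$ independent $[0,1]$-valued variables with mean $1/j$. Since $e^{-2jx}\le2^{-j}\alpha$, Hoeffding's inequality gives $\mathsf q_j\le D_j/j+\sqrt{jxD_j}$.

The variable $T_j-D_j/j=\sum_I\1_{Z_I=j}(S_I^2/j^2-1/j)$ has variance at most $\Lambda_j$. Its mean is
$$\mu_j=\Big(1-\frac1j\Big)\sum_I\frac{e^{-a_I}a_I^j}{j!}\eta_I^2\ \ge\ \frac{e^{-A}}{2\,j!}\sum_I|\Delta^{\rm l}_I|^j .$$
By the inequalities of Markov and Chebyshev, with probability at least $1-\beta$ we have both $D_j\le2\Lambda_j/\beta$ and $T_j-D_j/j\ge\mu_j-\sqrt{2\Lambda_j/\beta}$. Hence $\mu_j\le2\sqrt{2jx\Lambda_j/\beta}$. With $C_0=4e^A\sqrt{2/\beta}\ge A$, we obtain for every $j\ge2$
$$\sum_I|\Delta^{\rm l}_I|^j\le C_0\sqrt{jx}\;j!\sqrt{\Lambda_j}\le(2C_0x^{1/4})^j\,j!\sqrt{\Lambda_j}.$$
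So the sequence $t_I=|\Delta_I^{\rm l}|/(2C_0x^{1/4})$ is admissible, which proves the first part of (\ref{goal}).

\smallskip

\emph{[Heavy cells]} We may assume that there is a heavy cell, so that $|\sigma|_\infty\ge1$. We first condition on all the counts. Let $\omega_I=Z_I^{p/4}\1_{Z_I\ge p}$. Only cells with $Z_I\ge p$ matter, and they have $Z_I\ge2$. For these, let $U_I=\pm S_I/\sqrt{Z_I}$, with the sign chosen so that the mean of $U_I$ is $y_I=\sqrt{Z_I}|\eta_I|$. Set
$$\vartheta_I=\E|U_I^\varepsilon|^b,\qquad W=\sum_I\omega_Iy_I^b .$$
Khintchine's inequality gives $\E|U_I^\varepsilon|^l\le l^{l/2}$ for real $l\ge2$. Thus $\vartheta_I\le b^{b/2}$, and Lemma \ref{dev} yields
\begin{equation}\label{crit}
\mathsf q_1\le\sum_I\omega_I\vartheta_I+C\big(\sqrt x|\omega|_2+x^{b/2}|\omega|_\infty\big).
\end{equation}

To bound $T_1$ from below, suppose first that $y_I^2\le2b$. The variable $|S_I|$ is stochastically larger than $|S_I^\varepsilon|$. This is obvious if $|\eta_I|=1$. Otherwise their likelihood ratio at $z\ge0$ is proportional to $\cosh(z\operatorname{artanh}\eta_I)$, which is nondecreasing. Couple the variables so that $|U_I|\ge|U_I^\varepsilon|$. Superadditivity and convexity of $z\mapsto z^{b/2}$ give
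$$\E|U_I|^b-\vartheta_I\ge\big(\E U_I^2-1\big)^{b/2}=\big((Z_I-1)\eta_I^2\big)^{b/2}\ge2^{-b/2}y_I^b .$$
Moreover $\E|U_I|^{2b}\le C$, by Hoeffding's inequality. If instead $y_I^2>2b$, then $\vartheta_I\le y_I^b/2$, and convexity gives
$$|U_I|^b-\vartheta_I\ge y_I^b/2+by_I^{b-1}(U_I-y_I).$$
Hence $T_1-\sum_I\omega_I\vartheta_I$ is bounded below by a variable with conditional mean at least $2^{-b/2}W$. Since $2-2/b\ge1$, the conditional variance of that variable is at most
$$C|\omega|_2^2+b^2\sum_I\omega_I^2y_I^{2b-2}\le C|\omega|_2^2+b^2|\omega|_\infty^{2/b}W^{2-2/b}.$$
By the inequalities of Chebyshev and Young, with probability at least $1-\beta/4$,
\begin{equation}\label{stat}
T_1-\sum_I\omega_I\vartheta_I\ge cW-C|\omega|_2 .
\end{equation}

We now remove the conditioning. We have $\E\omega_I^2\le C\sigma_I^p$ and $\E\omega_I^4\le C\sigma_I^p(1\vee\sigma_I)^p$. For $a_I\ge1$ these are the usual Poisson moment bounds. For $a_I\le1$ they follow from $\sum_{z\ge p}z^pa_I^z/z!\le Ca_I^p$. So, with probability at least $1-\beta/2$,
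$$|\omega|_2\le CG^{p/2},\qquad|\omega|_\infty\le CG^{p/2}\chi^{p/4},\qquad\text{where }\chi=|\sigma|_\infty/G\le1 .$$
Let $\overline W=\sum_{I\text{ heavy}}a_I^{p/4}|\Delta_I/\sqrt{a_I}|^b$. A heavy cell satisfies $\P(Z_I<a_I/2)\le4/A\le\beta/8$. By Markov's inequality, with probability at least $1-\beta/4$, the cells with $Z_I\ge a_I/2\ge p$ carry at least half of the sum $\overline W$. On this event $W\ge c\overline W$. Combining these facts with (\ref{crit}) and (\ref{stat}), we get
$$\overline W\le CG^{p/2}\big(\sqrt x+x^{b/2}\chi^{p/4}\big).$$
If $r\ge2$, then $\overline W=|\Delta^{\rm h}|_r^r$, so $|\Delta^{\rm h}|_r\le CG(x^{1/(2r)}+\sqrt x\chi^{1/2})$. If $r<2$, then $\overline W=\sum_{I\text{ heavy}}\sigma_I^{p/2-2}\Delta_I^2$ and $(2-p/2)r/(2-r)=p$. H\"older's inequality then gives
$$|\Delta^{\rm h}|_r\le\overline W^{1/2}G^{1-p/4}\le CG\big(x^{1/4}+\sqrt x\chi^{p/8}\big).$$
As $p/8\ge1/6$, this proves (\ref{goal}) and Theorem \ref{single}. Theorem \ref{multi} follows from a union bound and the triangle inequality.

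\subsection{Proof of Theorem \ref{lower}}

\emph{[Reductions]} Let $a$ be the profile of $v$, and let $I_0$ be a cell of largest mass. Let $F\ni I_0$ be a finite set of cells with $\sum_{I\notin F}a_I\le a_{I_0}e^{-a_{I_0}}$. The cells outside $F$ contribute no more to any $\Lambda_j$ than $I_0$ does. Hence $t\1_F/2$ is admissible for $a\1_F$ whenever $t$ is admissible for $a$. For $F$ large enough, replacing $a$ by $a\1_F$ thus divides $G+P$ by at most $4$. We may therefore assume that $a$ is supported by a set $F$ of $K<\infty$ cells, on which it is positive. The supremum defining $P$ is then attained.

To sequences $a'$ and $\theta$ on $F$ with $|\theta_I|\le a_I'$, associate
$$f=\frac1{2n}\sum_I(a_I'+\theta_I)\psi_I,\qquad g=\frac1{2n}\sum_I(a_I'-\theta_I)\psi_I .$$
The variables $(Z_I,S_I)_{I\in F}$ are sufficient for this model, and $\|f-g\|_r$ lies between one and two times $|\theta|_r/(nV_m^{1-1/r})$. The pair belongs to $\mathcal D$ if
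\begin{equation}\label{dom}
\#\{I:2a_I'>\tau\}\le\#\{I:a_I>\tau\}\quad\text{for all }\tau>0 .
\end{equation}

Let $\epsilon=(1-\alpha-\beta)/7$ and $H=G\vee P$. For each $0<\zeta\le1/4$, we construct a random pair $(a',\theta)$ with three properties.
\begin{itemize}
\item[(a)] Condition (\ref{dom}) holds with probability at least $1-2\epsilon$.
\item[(b)] With probability at least $1-\epsilon$, we have $(\epsilon^2/4)^{1/r}\zeta H\le|\theta|_r\le2\zeta H$.
\item[(c)] The mixtures $\P_1$ and $\P_0$ associated with $(a',\theta)$ and $(a',0)$ satisfy $1+\chi^2(\P_1,\P_0)\le e^{32\zeta^4}$.
\end{itemize}
This is enough. Indeed, for $\zeta\le\zeta_0(\epsilon)$, (c) bounds the total variation distance by $\epsilon$. By (a), $\P_0(\Phi=1)\le\alpha+2\epsilon$, so $\P_1(\Phi=0)\ge1-\alpha-3\epsilon$. Some pair satisfying (\ref{dom}) and the bounds in (b) then has second kind error at least $1-\alpha-6\epsilon>\beta$. It remains to choose $\zeta$ so that $(\epsilon^2/4)^{1/r}\zeta H=\rho nV_m^{1-1/r}$, which is possible if $c$ is small.

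\smallskip

\emph{[Priors with a fixed nuisance]} These priors are of Ingster's type; see also \cite{CC1,CMS}. Let $a'=a/2$, so that (a) holds. Choose $0\le d_I\le\sigma_I$ and $\pi_I\in[0,1]$ with $\sum_I\pi_I^2(d_I/\sigma_I)^4\le1$. Independently over cells, let $\theta_I=\pm\zeta d_I$ with probability $\pi_I/2$ each, and $\theta_I=0$ otherwise. In one cell, the product of the likelihood ratios of two values $\theta_I$ and $\tilde\theta_I$ has null expectation $\exp(\theta_I\tilde\theta_I/a_I')$. Since $\sigma_I^2\le a_I$, and $\cosh z-1\le z^2$ on $[0,1]$,
$$1+\chi^2(\P_1,\P_0)=\prod_I\Big(1+\pi_I^2\big(\cosh(2\zeta^2d_I^2/a_I)-1\big)\Big)\le e^{4\zeta^4}.$$

If $|\sigma|_\infty^r\ge\epsilon^2H^r/4$, take $d=\sigma$ and $\pi=\1_{\{I_0\}}$. Then (b) holds surely. From now on, assume that
\begin{equation}\label{small}
|\sigma|_\infty^r<\epsilon^2H^r/4 .
\end{equation}
If $H=G$ and $r\le2$, take $\pi_I=1$ and $d_I=\sigma_I(\sigma_I/G)^{p/4}$. As $r(1+p/4)=p$, we get $|\theta|_r=\zeta G$. If $H=G$ and $r>2$, take $d=\sigma$ and $\pi_I=(\sigma_I/G)^r$. Then $|\theta/\zeta|_r^r$ has mean $G^r$ and variance at most $|\sigma|_\infty^rG^r$. Property (b) follows from (\ref{small}) and Chebyshev's inequality.

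\smallskip

\emph{[A prior with a random nuisance]} There remains the case $H=P$. We hide signal cells among cells without signal, an idea used for the $\ell_1$-norm in \cite{Val,CDVV,LCS}. Let $t$ be admissible with $|t|_r=P$. The pairs $(a_I',\theta_I)$, $I\in F$, are i.i.d.\ with the following law. For each $J\in F$, the value $(a_J/2,0)$ has probability $\epsilon/K$, and each of the two values $(\zeta t_J,\pm\zeta t_J)$ has probability $\epsilon/(2K)$. The remaining probability is put on $(0,0)$.

We have $K\,\P(2a_I'>\tau)\le2\epsilon\,\#\{J:a_J>\tau\}$ for all $\tau>0$. Daniels' theorem \cite{Dan} states that the empirical distribution function $\hat F$ of i.i.d.\ uniform variables satisfies $\P(\sup_{0<y\le1}\hat F(y)/y\ge z)=1/z$ for $z\ge1$. With $z=1/(2\epsilon)$ and the quantile transform, it gives (a).

The variable $|\theta/\zeta|_r^r$ has mean $\epsilon P^r$. Since $t_J\le\sigma_J$, its variance is at most $\epsilon|\sigma|_\infty^rP^r$. So (b) follows from (\ref{small}) and Chebyshev's inequality.

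For (c), note that the count $Z_I$ has the same law under $\P_0$ and $\P_1$. Let $p_j=\P_0(Z_I=j)$, and let $p_j'$ be the probability that $Z_I=j$ and $\theta_I\ne0$. For $j\ge2$, the construction and (\ref{adm}) give
$$p_j\ge\frac\epsilon K2^{-j}\Lambda_j,\qquad p_j'\le\frac\epsilon K\zeta^j\sqrt{\Lambda_j}.$$
Given $Z_I=j\ge1$, the marks are uniform on $\{-1,1\}^j$ under $\P_0$. Under $\P_1$, a proportion $p_j'/p_j$ of this law is replaced by the uniform law on the two constant sequences. The divergence for one cell is therefore
$$\sum_{j\ge2}\frac{p_j'^2}{p_j}(2^{j-1}-1)\le\frac1K\sum_{j\ge2}(4\zeta^2)^j\le\frac{32\zeta^4}K .$$
The $K$ cells are independent under both mixtures, so (c) follows.

\subsection{Proof of Corollary \ref{general}}

Piecewise constant functions approximate very smooth functions poorly, but they retain a fixed part of their norm. This observation is due to Ingster (see \cite{Ing00,APS}). We need it in the following form.

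\begin{Lemma}\label{approx}
Let $m$ be a grid of boxes with sides $h_1,\dots,h_d$, and let $u\in\mathcal N_r^\delta(R)$. Then
$$\|u\|_r\le C(r,\delta)\Big(\|\Pi_mu\|_r+R\sum_ih_i^{\delta_i}\Big).$$
\end{Lemma}

\begin{proof}
By a change of scale, it suffices to prove for the unit grid that
$$\|u\|_r\le C\|\Pi_mu\|_r+C\sum_i\Omega_i,\qquad\text{where }\Omega_i=\sup_{0<y\le1}\|\nabla_{i,y}^{k_0}u\|_r .$$
Cut $\R$ into blocks $J$ of $k_0$ consecutive unit cells. For $\phi\in\LL^r(\R)$, let $\mathcal R\phi$ be, on each block, the polynomial of degree less than $k_0$ with the same cell averages as $\phi$. It is well defined, because a polynomial whose $k_0$ averages vanish has $k_0$ zeros. The operator $\mathcal R$ is bounded on $\LL^r(J)$ and fixes polynomials of degree less than $k_0$.

Whitney's inequality in averaged form \cite[Chapter 6, Sections 4 and 5]{DL} states that
$$\inf_{\deg\pi<k_0}\int_J|\phi-\pi|^r\le C(k_0,r)\int_0^1\int_J|\nabla_y^{k_0}\phi(z)|^r\,dz\,dy .$$
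The same bound thus holds for $\int_J|\phi-\mathcal R\phi|^r$. Let $\mathcal R_i$ denote $\mathcal R$ acting on the $i$th coordinate. Summing over the blocks and integrating over the other coordinates gives $\|u-\mathcal R_iu\|_r\le C\Omega_i$. By telescoping, $\|u-\mathcal R_1\cdots\mathcal R_du\|_r\le C\sum_i\Omega_i$. Finally, $\mathcal R_1\cdots\mathcal R_du=\mathcal R_1\cdots\mathcal R_d\Pi_mu$ has norm at most $C\|\Pi_mu\|_r$.
\end{proof}

We claim that, for every $V>0$,
\begin{equation}\label{sandwich}
c\min\{RV^s,\cE(V)\}\le\rho_r^*(\cS)\le C\big(RV^s+\cE(V)\big).
\end{equation}
Let $m$ be the grid with sides $h_i=V^{s/\delta_i}$, so that $V_m=V$. The upper bound follows from Lemma \ref{approx} and Theorem \ref{single}.

For the lower bound, fix a $C^\infty$ probability density, bounded by $2$ and compactly supported in $(0,1)^d$. Let $\psi_I$ be its rescaled copy on $I$. Any finite linear combination $u$ of the $\psi_I$ satisfies $\|\partial_i^{k_0}u\|_r\le Ch_i^{-k_0}\|u\|_r$. Hence
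$$\|\nabla_{i,y}^{k_0}u\|_r\le C\min\{1,|y/h_i|^{k_0}\}\|u\|_r\le C|y|^{\delta_i}V^{-s}\|u\|_r ,$$
and $u\in\mathcal N_r^\delta(R)$ once $\|u\|_r\le cRV^s$. Moreover, if $v\in\cV$, every pair of $\mathcal D$ has $f+g\in\cV$, because $\cV$ is solid. Applying Theorem \ref{lower} to each $v\in\cV$ proves (\ref{sandwich}).

Taking the supremum over $V$ gives $\rho_r^*(\cS)\ge c\rho_n$. By definition of $\rho_n$, we have $\cE(V)\le\rho_n$ whenever $RV^s>\rho_n$. The choice $RV^s=2\rho_n$ thus gives $\rho_r^*(\cS)\le C\rho_n$.

For $\Phi_\alpha$, choose $m\in\mathbb Z^d$ with $2\rho_n\le R2^{-m_i\delta_i}<2^{1+\delta_i}\rho_n$ for all $i$. Then $RV_m^s\ge2\rho_n$, so $\cE(V_m)\le\rho_n$. Also $x_m\le C\ln(e+|\ln(R/\rho_n)|)$. Lemma \ref{approx} and Theorem \ref{multi} complete the proof.

\subsection{Proof of Corollary \ref{explicit}}

Replacing $(n,v)$ by $(nM,v/M)$ leaves the profile unchanged, so we may assume $M=1$. Let $n>1$, $\rho=n^{-1/\kappa}$ and $V=\rho^{1/s}<1$. By (\ref{sandwich}) and Corollary \ref{general}, it suffices to show that $\cE(V)\asymp\rho$. Set
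$$\lambda=nV,\qquad Q=nV^{1-1/q}\in[\lambda,n],\qquad B_l=n^lV^{l-1}=n\lambda^{l-1}.$$
The possible profiles are exactly the nonnegative sequences with $|a|_1\le n$ and $|a|_q\le Q$, and $\cE(V)=B_r^{-1/r}\sup_a(G+P)$. A direct computation gives
\begin{equation}\label{mono}
B_l^{-1/\gamma}=\rho^{1+(l/\gamma)(\kappa-[\gamma,l])},\qquad\sqrt Q\,B_r^{-1/r}=\rho^{1+(\kappa-\kappa_0)/2}.
\end{equation}
We call these quantities the monomials of $[\gamma,l]$ and of $\kappa_0$; for $\gamma=\infty$ the monomial is $1$. Each monomial compares with $\rho$ as its index compares with $\kappa$. If every index in the formula for $\kappa$ is replaced by its monomial, the resulting expression thus equals $\rho$. We show that $\cE(V)$ has the order of this expression.

In all cases $\kappa\ge1/(2s)$, so $B_2\ge1$. If $q\le r$, then $\kappa\ge\kappa_0\ge(1-1/q)/s$, so $Q\ge1$.

\smallskip

\emph{[Tools]} H\"older's inequality gives $\sum_Ia_I^l\le B_l$ for finite $l\in[1,q]$. Also $\Lambda_i\le\sum_I(a_I\wedge1)^i$. So every admissible sequence satisfies
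\begin{equation}\label{moments}
|t|_1\le n,\qquad|t|_q\le Q,\qquad|t|_i^i\le i!\sqrt{B_1\wedge B_{i\wedge q}}\quad(i=2,3,\dots).
\end{equation}
If $p\ge2$, then $G\le|a|_{p/2}^{1/2}$, and therefore
\begin{equation}\label{Gup}
G\le\sqrt Q\ \text{ if }q\le p/2,\qquad G\le B_{p/2}^{1/p}\ \text{ if }q\ge p/2 .
\end{equation}
In the other direction, one cell of mass $Q$, or $\lfloor1/V\rfloor$ cells of mass $\lambda$, show for every $r$ that
\begin{equation}\label{Glow}
\sup_aG\ge\sqrt Q\ \text{ if }Q\ge1,\qquad\sup_aG\ge cB_{p/2}^{1/p}\ \text{ if }\lambda\ge1 .
\end{equation}

Let $L_i=n$ if $\lambda\ge1$, $L_i=B_{i\wedge q}$ if $\lambda<1\le Q$, and $L_i=B_i$ if $Q<1$. We claim that $\sup_aP\ge k^{1/r}z/6$ for all real numbers $k\ge1$ and $0<z\le1$ such that
\begin{equation}\label{flat}
kz\le n,\qquad k^{1/q}z\le Q,\qquad kz^i\le\sqrt{L_i}\quad(i=2,3,\dots).
\end{equation}
Take $\lfloor k\rfloor$ cells of mass $z/3$. If $\lambda\ge1$, add $\lfloor n\rfloor$ cells of mass $1/3$. If $\lambda<1$, add $\lfloor1/V\rfloor$ cells of mass $\lambda/3$, and if moreover $Q\ge1$, add $\lfloor B_q\rfloor$ cells of mass $1/3$. Each of these at most three groups has $\ell_1$-norm at most $n/3$ and $\ell_q$-norm at most $Q/3$. The resulting profile has $\Lambda_i\ge3^{-i-1}L_i/i!$, so $i!\sqrt{\Lambda_i}\ge3^{-i}\sqrt{L_i}$. The first group is thus an admissible sequence, which proves the claim.

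\smallskip

\emph{[Case $r\le2$]} Let $L=B_1\wedge B_{2\wedge q}\ge1$. Since $B_2\ge1$, the inequality $Q<1$ forces $q>2$. Hence $L=L_2$ in all cases. Set $\Theta=n^{2/r-1}L^{1/(2r')}\ge1$. Then
$$\frac{\Theta}{B_r^{1/r}}=\Big(\frac{\sqrt L}{B_2}\Big)^{1/r'}=\min\Big\{B_3^{-1/(2r')},\,B_{4-(q\wedge2)}^{-1/(2r')}\Big\},\qquad\frac{B_{p/2}^{1/p}}{B_r^{1/r}}=B_2^{-1/4}.$$
We must therefore show that $\sup_a(G+P)\asymp\max\{\sqrt Q,B_{p/2}^{1/p},\Theta\}$.

Interpolating (\ref{moments}) between the indices $1$ and $2$ gives $P\le2\Theta$. If $p\ge2$, then $G$ is bounded by (\ref{Gup}). If $p<2$, then $r<4/3$ and $\sigma_I^p\le a_I$, so $G\le n^{1/p}\le n^{2/r-1}\le\Theta$.

Conversely, (\ref{Glow}) gives the first two terms whenever they exceed $\Theta$. Indeed, $Q<1$ implies $\sqrt Q\le\Theta$. Likewise, $\lambda<1$ implies $L\ge B_2\ge1$, and hence $B_{p/2}^{1/p}\le\Theta$ because $r'\ge2$.

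To obtain $\Theta$, take $z=\sqrt L/n\le1$ and $k=n/z$, so that $k^{1/r}z=\Theta$. We have $z/\lambda=\sqrt L/B_2\le\rho^{r'}\le1$. Thus $k^{1/q}z=n^{1/q}z^{1-1/q}\le Q$ and $kz^i\le\sqrt L(\lambda\wedge1)^{i-2}\le\sqrt{L_i}$. So (\ref{flat}) holds, and $(i)$ is proved.

\smallskip

\emph{[Case $r>2$, upper bounds]} Here $p=2r$. In the non-exceptional case, set $\ell=r\wedge q$. In all cases $\ell\le r\wedge q$ and
$$\ell=(j+1-r)(j\wedge q)+(r-j)\big((j+1)\wedge q\big).$$
Interpolating (\ref{moments}) between $j$ and $j+1$ thus gives $P^r\le C\sqrt{B_\ell}$. This means that $PB_r^{-1/r}\le CB_{2r-\ell}^{-1/(2r)}$.

Suppose that $q\le r$. Then $G\le\sqrt Q$. In the non-exceptional case, $\sqrt{B_\ell}=Q^{q/2}\le Q^{r/2}$. In the exceptional case, interpolating (\ref{moments}) between $q$ and $j+1$ also gives $PB_r^{-1/r}\le CB_{2j+2-q}^{-1/\gamma_{j+1}}$.

Suppose that $q>r$. Then $GB_r^{-1/r}\le B_r^{-1/(2r)}$ by (\ref{Gup}). For $i\in\{2,j\}$, both $|t|_i$ and $|\sigma|_{2i}$ are at most $CB_i^{1/(2i)}$, and both $|t|_q$ and $|\sigma|_{2q}$ are at most $Q$. Define $\tau$ by $1/r=\tau/i+(1-\tau)/q$. Interpolation gives
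$$G+P\le CB_i^{\tau/(2i)}Q^{1-\tau}=CB_r^{1/r}B_i^{-1/\gamma_i}.$$
These are the upper bounds required in $(ii)$ and $(iii)$.

\smallskip

\emph{[Case $r>2$, lower bounds]} If $q\le r$, then (\ref{Glow}) gives the monomial of $\kappa_0$, which settles that part of $(ii)$. For the rest, we distinguish three situations. Recall that H\"older's inequality is an equality for sequences which are constant on their support.

Suppose that $\lambda\ge1$. Then $\sqrt{B_\ell}\le\sqrt{B_{r\wedge q}}\le C\sup_aG^r$ by (\ref{Glow}), which is enough in all cases.

Suppose that $Q<1$, so that $q>r$. Define $k$ and $z$ by $kz^2=\sqrt{B_2}$ and $k^{1/q}z=Q$. Then
$$z^{1-2/q}=\lambda^{1-2/q}B_2^{1/(2q)}=\big(Q\lambda^{1-2/q}\big)^{1/2},$$
so $\lambda\le z\le\sqrt\lambda<1$. Hence $k\ge1$, $kz\le B_2/\lambda=n$, and $kz^i\le\sqrt{B_i}$ for $i\ge2$. Thus (\ref{flat}) holds, and we obtain the monomial of $[\gamma_2,2]$.

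Suppose finally that $\lambda<1\le Q$, so that $q<\infty$ and $B_q\ge1$. The choice $k=V^{-1/2}$, $z=\sqrt\lambda$ gives $kz^l=\sqrt{B_l}$ for all $l$. It satisfies (\ref{flat}) and yields the monomial of $[2r,r]$, which completes $(ii)$. For $(iii)$, consider the constraints
\begin{equation}\label{three}
kz^j\le\sqrt{B_j},\qquad kz^q\le B_q,\qquad kz^{j+1}\le\sqrt{B_q}.
\end{equation}
When $\sqrt\lambda\le z\le1$, they imply (\ref{flat}). Indeed, they give $kz^i\le\sqrt{B_i}$ for $1\le i\le j$ and $kz^i\le\sqrt{B_q}$ for $i>j$.

Equality in the first and third constraints gives $z=z_1:=\lambda^{(q-j)/2}\in[\sqrt\lambda,1]$. If this solution satisfies the second constraint, we obtain the monomial of $[2r,2r-\ell]$. This is enough, since $B_\ell\ge B_r$. Otherwise we proceed as follows.
\begin{itemize}
\item If $q>r$, impose equality in the first two constraints. Then $z\le z_1$, so the third holds. Also $z^{q-j}=B_q/\sqrt{B_j}\ge\lambda^{(q-j)/2}$, so $z\ge\sqrt\lambda$. We obtain the monomial of $[\gamma_j,j]$.
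\item If $q\le r$, impose equality in the last two constraints. Then $z\ge z_1$, so the first holds. Also $z^{j+1-q}=B_q^{-1/2}\le1$. We obtain the monomial of $[\gamma_{j+1},2j+2-q]$.
\end{itemize}
For each of these three solutions, one of the last two constraints in (\ref{three}) is an equality, so $k\ge1$. This proves $(iii)$.

\subsection{Proof of Theorem \ref{free}}

Assume $(H_0)$, condition on $N$, and fix $k$. The function $\Sigma$ depends only on $N$, and it is nonincreasing and right-continuous. If $\Sigma(\gamma)\le k^2n^2$ for some $\gamma\in[1/2,1]$, let $\hat\gamma$ be the smallest such value. Since $V_m\le1$, a rejection with this $k$ implies $V_m^{\hat\gamma}\hat T_m>2k^2n/\sqrt\alpha$ for some $m$. Each $\hat T_m$ is centered with variance $\hat\varsigma_m^2$. By Chebyshev's inequality and a union bound, this event has probability at most $\alpha\Sigma(\hat\gamma)/(4k^4n^2)\le\alpha/(4k^2)$. Summing over $k$ gives the level.

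Now let $v\in\LL^q$ with $1<q<2$, and set $\theta=2-2/q\in(0,1)$. Two points $y,y'$ in the same cell of $m$ satisfy $2^{m_i}\le|y_i-y_i'|^{-1}$ for all $i$. Summing a geometric series in each coordinate, we get
$$\E\Sigma(1/q)=2n^2\sum_mV_m^{-\theta}\sum_{I\in m}\Big(\int_Iv\Big)^2\le Cn^2\iint\frac{v(y)v(y')}{\prod_i|y_i-y_i'|^{\theta}}\,dy\,dy' .$$
The Hardy--Littlewood--Sobolev inequality \cite[Theorem 4.3]{LL} states that convolution with $|y|^{-\theta}$ is bounded from $\LL^q(\R)$ to $\LL^{q'}(\R)$, where $q'=q/(q-1)$. As $q\le q'$, Minkowski's integral inequality allows us to apply it to one coordinate after another. Hence $\E\Sigma(1/q)\le Cn^2\|v\|_q^2$. By Markov's inequality, there is a fixed integer $k\le C(1+\|v\|_q)$ such that $\Sigma(1/q)\le k^2n^2$ with probability at least $1-\beta/2$.

Fix $m$, and let $Q=nV_m^{1-1/q}\|v\|_q$, so that $|a|_\infty\le|a|_2\le|a|_q\le Q$. The first four cumulants of $S_I$ are $\Delta_I,a_I,\Delta_I,a_I$, and $\mathrm{Cov}(S_I^2,Z_I)=a_I+2\Delta_I^2$. It follows that $V_m\hat T_m$ has mean $|\Delta|_2^2$ and variance
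$$\sum_I(4a_I\Delta_I^2+2a_I^2)\le4Q|\Delta|_2^2+2Q^2 .$$
So, with probability at least $1-\beta/2$, we have $V_m\hat T_m\ge|\Delta|_2^2/2-CQ$. On the intersection of the two events, the test rejects if
$$|\Delta|_2^2/2-CQ>2k^2nV_m^{1-1/q}/\sqrt\alpha .$$
Since $|\Delta|_2^2=n^2V_m\|\Pi_mu\|_2^2$, this follows from (\ref{noweight}). The rate is obtained from Lemma \ref{approx}, by choosing $m$ with $2^{-m_i\delta_i}\asymp n^{-s/(2s+1/q)}$ for all $i$.

\end{document}
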